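# The Statistical Price of Registration in Population Studies of Continuous Brain Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous models of structural connectivity remove the need for a brain atlas, but subjects must still be registered to one another, and registration driven by connectivity can align noise as well as anatomy. We determine the worst-case cost of this step, up to logarithmic factors. Each subject contributes a Poisson sample of about $q$ streamline endpoint pairs. Their density is assumed to have Hölder smoothness $s\ge1$ and to be bounded away from zero, and the cohort size $N$ is at most polynomial in $q$. When the subjects of a cohort share one connectome up to unknown warps, the minimax separation for comparing two cohorts is
$$(q\sqrt N)^{-s/(2s+3)}+q^{-s/(2s+2)},$$
against $(Nq)^{-s/(2s+2)}$ for known warps. The minimax error for estimating the shared connectome is $(Nq)^{-s/(2s+4)}+q^{-s/(2s+2)}$. Both rates stop improving at $N=q^{1/(s+1)}$. For connectomes of fixed rank, a single subject is already minimax optimal. The upper bounds follow from an inequality that holds simultaneously over all registrations with comparable Jacobians, including those computed from the data, and that needs no shared connectome. The optimal procedures are not claimed to run in polynomial time.

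## 1 Introduction

Structural connectivity is usually summarized by counting the white matter streamlines that join the regions of an atlas. The continuous model keeps the endpoints themselves and treats them as a point process on $\Omega\times\Omega$, where $\Omega$ is the cortical surface (Moyer et al., 2017). Consagra et al. (2023) extended this model to populations, with a reduced-rank representation and tests for group differences. Their aim was to use the detail that an atlas averages away.

Fine detail can be pooled across subjects only if it is aligned. Consagra et al. (2023) register surfaces by their geometry and then treat the correspondence as exact, although they name misalignment as one reason why very fine atlases perform poorly. Later methods register the connectivity itself (Cole et al., 2025; Xiang et al., 2026). Such a warp has many degrees of freedom and is fitted to the data that are subsequently analyzed.

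This raises two questions. How much of the agreement produced by registration is an artifact? And can a large cohort make up for the uncertainty in each subject's warp? We answer both in the minimax sense, under the assumptions of Section 2.

1. We bound the error of group contrasts, residual variances and principal component summaries, uniformly over all registrations with comparable Jacobians (Theorem 1). The subjects' connectomes may all differ.
2. For cohorts that share a connectome up to warping, we find the minimax rates for two-group testing and for template estimation, up to logarithms (Theorem 2). In testing, $N$ subjects count as $\sqrt N$. Both problems have an error floor that no cohort of polynomial size can lower.
3. For separable templates of fixed rank, we show that this floor is the entire minimax rate. A polynomial floor also persists for warps of any fixed smoothness (Theorem 3).

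The closest minimax results for registration concern finite-dimensional groups. Collier (2012) and Collier and Dalalyan (2015) test whether two curves agree up to a shift. Bigot and Gadat (2010) and Bandeira et al. (2020) estimate a template from randomly shifted copies. For nonparametric warps of an interval, Panaretos and Zemel (2016) and Chakraborty and Panaretos (2021) study identifiability and estimation. Recent work on unaligned structures treats graphons with latent positions (Dan, 2026), graphs on a fixed vertex set (Rioux et al., 2026), and the Euclidean Gromov–Wasserstein distance (Kato and Wang, 2026). We know of no minimax rate for cohorts in which each subject has an unknown nonparametric warp acting on both arguments of a kernel.

Several ingredients have earlier sources. The first term of the testing rate parallels the detection thresholds for correlated unlabeled Gaussian networks (Wu et al., 2023; Ameen and Hajek, 2025). Our floor adapts the two-frequency moment matching of Bandeira et al. (2020), applied independently in many small patches. The uniform bound uses Maurey's empirical method (Pisier, 1981) to replace an arbitrary alignment by a sparse one.

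## 2 Statistical Framework for Unregistered Connectivity

### 2.1 Endpoint Model

Let $\Omega=\mathbb S^2_1\cup\mathbb S^2_2$, with area normalized to total mass one, and write $\|\cdot\|$ for the $L^2$ norm. Fix $s\ge1$ and $L\ge2$. Let $\mathcal F$ be the set of symmetric probability densities $f$ on $\Omega\times\Omega$ with
$$f\ge 1/L,\qquad \|f\|_{C^s}\le L .$$
Here $C^s$ is the Hölder class, so that $s=1$ means Lipschitz.

The endpoints of subject $i$, with each pair put in random order, form a Poisson process $O_i$ of intensity $qf_i$, where $f_i\in\mathcal F$. Subjects are independent. In a doubly stochastic model, we condition on the $f_i$.

Fix $\kappa>0$ and assume that each cohort has at most $q^\kappa$ subjects. Put $q_*=q/\log^2q$. All statements are for sufficiently large $q$. The constants $c,C>0$ depend only on $s,L,\kappa$ and on the parameters $K,\beta,\eta$ introduced below.

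### 2.2 Warps and the Elastic Distance

A *warp* is a bimeasurable bijection $\gamma$ of $\Omega$ such that $\gamma$ and $\gamma^{-1}$ preserve null sets. Its Jacobian is defined by $\int (u\circ\gamma)J_\gamma=\int u$. It acts on densities by
$$(f*\gamma)(x,y)=f(\gamma x,\gamma y)J_\gamma(x)J_\gamma(y).$$
The operator $T_\gamma u=(u\circ\gamma)\sqrt{J_\gamma}$ is unitary. With $\mathbf T_\gamma=T_\gamma\otimes T_\gamma$, we have $\sqrt{f*\gamma}=\mathbf T_\gamma\sqrt f$.

Let $G$ be any group of warps that contains the smooth area-preserving diffeomorphisms isotopic to the identity. Define the pseudometric
$$d(u,v)=\inf_{\gamma\in G}\|u-\mathbf T_\gamma v\|,\qquad u,v\in L^2(\Omega\times\Omega).$$
When $G$ is the diffeomorphism group, $d(\sqrt f,\sqrt g)$ is the elastic distance minimized by Cole et al. (2025). When $G$ contains all warps, it compares connectomes without any reference to cortical geometry. Our rates are the same for every such $G$.

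## 3 Inference After Data-Driven Registration

### 3.1 Summaries of an Aligned Sample

An alignment of $n$ subjects is a tuple $\boldsymbol\gamma\in G^n$. We call it *admissible* if
$$\max_iJ_{\gamma_i}\le L^2\bar J\quad\text{a.e.},\qquad \bar J=n^{-1}\sum_iJ_{\gamma_i}.$$
Every alignment of two subjects is admissible. So is every alignment that makes all the $f_i*\gamma_i$ equal. Indeed, the marginal densities $p_i$ lie in $[1/L,L]$, and $(p_i\circ\gamma_i)J_{\gamma_i}$ then does not depend on $i$.

Fix an integer $K\ge1$. Let $\mathcal W_K$ consist of the orthogonal projections $P$ on $\mathbb R^n$ of rank at most $K$ and their complements $I-P$. For $W\in\mathcal W_K$, put
$$S_W(\boldsymbol\gamma)=\frac1n\sum_{i,j}W_{ij}\big\langle \mathbf T_{\gamma_i}\sqrt{f_i},\mathbf T_{\gamma_j}\sqrt{f_j}\big\rangle .$$
These quantities cover the usual population analyses.

***Amplitude variance***: For $W_0=I-\mathbf 1\mathbf 1^{\top}/n$, $S_{W_0}$ is the variance that remains after alignment. For $n=2$, its infimum is $d(\sqrt{f_1},\sqrt{f_2})^2/4$.

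***Group and trait effects***: If $W$ projects onto a group contrast or onto centered traits, $S_W$ is the variance that they explain.

***Principal components***: Minimizing $S_{I-P}$ over projections $P$ that fix $\mathbf 1$ gives the variance left by the first $K-1$ functional principal components.

### 3.2 Estimation

Partition $\Omega$ into $M=12j^2$ cells by projecting a regular grid from the faces of a cube onto each sphere. Let $V_M$ be the space of piecewise polynomials of degree less than $s$ in the face coordinates. Let $\Pi_M$ be the orthogonal projection onto $V_M\otimes V_M$, extended to finite measures by integration against an orthonormal basis.

Split the streamlines of subject $i$ at random into three parts $O_i^0,O_i^1,O_i^2$. Take $M_0\asymp q^{1/(s+2)}$, and let the pilot $\tilde f_i$ be $\Pi_{M_0}(3O_i^0/q)$ clipped to $[1/L,L]$. The other two parts give two estimates of $\sqrt{f_i}$,
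$$\widehat Q_i^{\,j}=\Pi_M\Big(\tfrac12\tilde f_i^{1/2}+\tfrac{3}{2q}\tilde f_i^{-1/2}O_i^j\Big),\qquad j=1,2 .$$
We estimate $S_W$ by
$$\widehat S_W(\boldsymbol\gamma)=\frac1n\sum_{i,j}W_{ij}\big\langle \mathbf T_{\gamma_i}\widehat Q_i^{\,1},\mathbf T_{\gamma_j}\widehat Q_j^{\,2}\big\rangle .$$

**Theorem 1.** *Let $n\le2q^\kappa$, let $f_1,\dots,f_n\in\mathcal F$ be arbitrary, and let $M\le q_*^{1/(s+1)}$. With probability at least $1-C/q$, for all admissible $\boldsymbol\gamma$ and all $W\in\mathcal W_K$,*
$$\Big|\widehat S_W(\boldsymbol\gamma)_+^{1/2}-S_W(\boldsymbol\gamma)^{1/2}\Big|\le C\rho_M,\qquad \rho_M^2=M^{-s}+\frac{M^{3/2}}{q_*\sqrt n}+\frac M{q_*}.$$
*The choice $M\asymp\min\{(q_*\sqrt n)^{2/(2s+3)},\,q_*^{1/(s+1)}\}$ gives*
$$\rho_M\asymp(q_*\sqrt n)^{-s/(2s+3)}+q_*^{-s/(2s+2)} .$$

Because the bound is uniform, the alignment may be computed from all of the data by any algorithm, provided that it is admissible.

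The terms have a simple interpretation. For a fixed alignment, the inner product of two averaged noise fields has size $M/(nq)$. The warps have about $nM$ effective degrees of freedom, and optimizing over them multiplies this by $\sqrt{nM}$. In addition, each warp can fit about $M$ noise coordinates of its own subject. That contributes $M/q$, which does not average out.

## 4 Minimax Rates for Cohorts

### 4.1 Group Testing and Template Estimation

A *cohort with template* $f\in\mathcal F$ consists of $N$ subjects with densities $f_i=f*\gamma_i\in\mathcal F$, where the $\gamma_i\in G$ are unknown.

***Group testing***: We observe two cohorts, with templates $f$ and $g$. We test $f=g$ against $d(\sqrt f,\sqrt g)\ge\varepsilon$. Let $\varepsilon_{\rm test}$ be the infimum of those $\varepsilon$ for which the two worst-case error probabilities of some test sum to at most $1/2$.

***Template estimation***: We observe one cohort. Let $\varepsilon_{\rm est}$ be the infimum of those $\varepsilon$ for which some estimator $\widehat Q$ satisfies $\mathbb P\{d(\widehat Q,\sqrt f)>\varepsilon\}\le1/4$ for every cohort.

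Define
$$r_{\rm test}(N,q)=(q\sqrt N)^{-\frac s{2s+3}}+q^{-\frac s{2s+2}},\qquad r_{\rm est}(N,q)=(Nq)^{-\frac s{2s+4}}+q^{-\frac s{2s+2}} .$$

**Theorem 2.** *For $s\ge1$ and $1\le N\le q^\kappa$,*
$$c\,r_{\rm test}(N,q)\le\varepsilon_{\rm test}\le C\,r_{\rm test}(N,q_*),\qquad c\,r_{\rm est}(N,q)\le\varepsilon_{\rm est}\le C\,r_{\rm est}(N,q_*).$$
*For any fixed $\eta>0$, the lower bounds remain valid when the warps are drawn independently from a suitable known distribution on area-preserving diffeomorphisms with $\|\gamma-\mathrm{id}\|_{C^1}\le\eta$.*

The optimal test is based on $\inf_{\boldsymbol\gamma}\widehat S_{W_0}(\boldsymbol\gamma)$. Consequently, for even $n$, the rate in Theorem 1 cannot be improved by more than logarithms.

With known warps, a cohort reduces to a single sample of size $Nq$. The classical rates are then $(Nq)^{-s/(2s+2)}$ for testing (Ingster, 1987; Arias-Castro et al., 2018) and $(Nq)^{-s/(2s+4)}$ for estimation. The comparison shows three effects.

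* The distance between two connectomes is estimable at the rate $q^{-s/(2s+3)}$ of a three-dimensional density, although each connectome is four-dimensional.
* For $N\le q^{1/(s+1)}$, unknown registration costs at most logarithms in template estimation, but it costs a power of $Nq$ in testing.
* Beyond $N=q^{1/(s+1)}$, neither rate improves. Two unregistered cohorts of any polynomial size then have the testing rate of two perfectly registered subjects.

### 4.2 Reduced-Rank Connectivity and Smooth Warps

Say that $f$ has rank at most $K$ if $f=\sum_{k\le K}a_k\,\xi_k\otimes\xi_k$. This is the separable form used by Consagra et al. (2023).

**Theorem 3.** *Let $s\ge1$ and $1\le N\le q^\kappa$. Restrict the templates to have rank at most $K$, for a fixed $K\ge2$.*

*(a) Both $\varepsilon_{\rm test}$ and $\varepsilon_{\rm est}$ lie between $c\,q^{-s/(2s+2)}$ and $C\,q_*^{-s/(2s+2)}$. The upper bound is attained using one subject from each cohort.*

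*(b) Fix $\beta\ge1$ and $\eta>0$. Suppose the warps are known to be area-preserving diffeomorphisms with $\|\gamma-\mathrm{id}\|_{C^\beta}\le\eta$. Then both quantities are at least $c\,q^{-s/(2s+2/\beta)}$.*

If the warps are known, applying the estimator of part (a) to the pooled endpoints gives $(Nq)^{-s/(2s+2)}$, up to logarithms. In the worst case, unknown registration removes this entire gain from pooling. For $\beta>1$, we do not prove a matching upper bound.

## 5 Conclusion and Future Directions

For smooth connectomes observed through Poisson endpoints, we have determined the worst-case cost of unknown registration up to logarithms. Streamlines and subjects are not interchangeable. Once $N$ exceeds $q^{1/(s+1)}$, and while it remains polynomial in $q$, only more streamlines per subject improve the rates.

Three questions remain. First, our least favorable connectomes have fine structure on a flat background, and connectomes with strong landmarks may allow faster rates. Second, the exact rates for warps of smoothness $\beta>1$ are open. Third, the procedures in Theorem 2 minimize over all admissible alignments, and we do not know whether efficient algorithms can match them.

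## References

Ameen, T. and Hajek, B. (2025). Detecting correlation between multiple unlabeled Gaussian networks. Preprint.

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* 38.

Chakraborty, A. and Panaretos, V. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli* 27.

Cole, M., Xiang, Y., Consagra, W., Srivastava, A., Qiu, X. and Zhang, Z. (2025). Alignment of continuous brain connectivity. arXiv:2503.15830.

Collier, O. (2012). Minimax hypothesis testing for curve registration. arXiv:1109.1244.

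Collier, O. and Dalalyan, A. (2015). Curve registration by nonparametric goodness-of-fit testing. arXiv:1104.4210.

Consagra, W., Cole, M., Qiu, X. and Zhang, Z. (2023). Continuous and atlas-free analysis of brain structural connectivity. arXiv:2308.05738.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Duchi, J. and Wainwright, M. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Ingster, Yu. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

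Moyer, D. et al. (2017). Continuous representations of brain connectivity using spatial point processes. *Med. Image Anal.* 41.

Panaretos, V. and Zemel, Y. (2016). Amplitude and phase variation of point processes. *Ann. Statist.* 44.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rioux, G., Marks, J., Passeggeri, R. and Goldfeld, Z. (2026). Discrete Gromov–Wasserstein duality: algorithms and isomorphism testing. arXiv:2609.03094.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Wu, Y., Xu, J. and Yu, S. (2023). Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.* 33.

Xiang, Y., Cole, M. and Zhang, Z. (2026). ConSEAL: connectivity-informed streamline endpoint alignment for diffeomorphic cortical registration. arXiv:2605.16742.

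---

# Supplementary Material

## S1 Theory and Proofs

### S1.1 Proof of Theorem 1

Choose an orthonormal basis of $V_M$ cell by cell. Its elements are bounded by $C\sqrt M$. We identify $V_M\otimes V_M$ with coefficient matrices. For a tuple $X=(X_1,\dots,X_n)$, write $|X|^2=\sum_i\|X_i\|^2$.

By Taylor's theorem and the cellwise boundedness of $\Pi_M$,
$$\|u-\Pi_Mu\|_\infty\le CM^{-s/2}\|u\|_{C^s}.$$
This applies to $f$ and $\sqrt f$ for every $f\in\mathcal F$.

**Lemma S1.** *Outside an event of probability $C/q$, the following holds conditionally on the pilots. We have $\widehat Q_i^{\,j}=F_i+Z_i^j$, where $F_i\in V_M\otimes V_M$ is nonrandom and $\|F_i-\sqrt{f_i}\|\le CM^{-s/2}$. The tuples $Z^1,Z^2$ may be taken to be independent, bounded by $q^C$, and to satisfy*
$$\mathbb E\,e^{\langle u,Z^j\rangle}\le e^{C|u|^2/q}\qquad\text{for all }u. \tag{S.1}$$

*Proof.* Let $\phi$ be a basis function of $V_M\otimes V_M$, and let $w$ be a bounded weight. Since $\|\phi\|_\infty\le CM$, Bernstein's inequality for $Y=q^{-1/2}\int\phi w\,d(O_i^j-\mathbb EO_i^j)$ gives
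$$\mathbb P(|Y|>y)\le2e^{-c\min(y^2,\,y\tau)},\qquad\tau=\sqrt q/M .$$
Apply this at resolution $M_0$ and take a union bound. With probability at least $1-1/q$,
$$\max_i\|\tilde f_i-f_i\|_\infty\le Cq^{-s/(2s+4)}\sqrt{\log q}.$$
Condition on such pilots. The mean of $\widehat Q_i^{\,j}$ is
$$\Pi_M\Big(\sqrt{f_i}+\frac{(\sqrt{f_i}-\sqrt{\tilde f_i})^2}{2\sqrt{\tilde f_i}}\Big).$$
The second term is at most $Cq^{-s/(s+2)}\log q\le CM^{-s/2}$.

At resolution $M$ we have $\tau\ge\log q$, because $s\ge1$. Replace each normalized noise coordinate $Y$ by $Y\mathbb I\{|Y|\le\tau\}$. No coordinate changes, except with probability $q^Ce^{-c\log^2q}$. The truncated coordinates have means of order $e^{-c\log^2q}$. These means are the same for $j=1,2$, and we absorb them into $F_i$.

The recentered coordinates are sub-Gaussian. They form independent blocks of bounded size, one for each subject and ordered pair of cells. This gives (S.1). ∎

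Suppose that $Z,Z'$ are independent and satisfy (S.1). For a fixed vector $u$, a fixed matrix $A$ and $t\ge1$, each of the following holds with probability at least $1-Ce^{-t}$:
$$|\langle u,Z\rangle|\le C|u|\sqrt{t/q},\qquad |AZ|\le\frac{C(\|A\|_F+\sqrt t\|A\|_{\rm op})}{\sqrt q},$$
$$|\langle Z,AZ'\rangle|\le\frac{C(\sqrt t\|A\|_F+t\|A\|_{\rm op})}q . \tag{S.2}$$
The first is Chernoff's bound, and the second is the inequality of Hsu et al. (2012). The third follows from these two by conditioning on $Z'$.

The next lemma represents any admissible alignment, however irregular, as an average of sparse ones.

**Lemma S2.** *Let $n,M\le q^C$. Let $V\subset L^2(\Omega)$ have an orthonormal basis $(\phi_\mu)$ bounded by $C\sqrt M$. Suppose that each $\phi_\mu$ is supported in one of at most $CM$ disjoint cells of area at most $C/M$, with at most $C$ functions per cell.*

*Put $m=\lceil M\log q\rceil$. Let $\mathcal B$ be the set of $m\times\dim V$ matrices with entries bounded by a suitable constant, each of whose rows is supported on the indices of one cell. For every admissible $\boldsymbol\gamma$ there is a random $B=(B_1,\dots,B_n)\in\mathcal B^n$ such that*
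$$\mathbb E(B_i^\top B_j)_{\mu\mu'}=\langle T_{\gamma_i}\phi_\mu,T_{\gamma_j}\phi_{\mu'}\rangle,\qquad \mathbb E\,\ell^2\le C,\quad\text{where }\ell=\max_i\|B_i\|_{\rm op}.$$
*For each fixed $a>0$, the set $\mathcal B^n$ has a $q^{-a}$-net of log-cardinality at most $C_a\,nM\log^2q$.*

*Proof.* Draw $x_1,\dots,x_m$ independently from the probability density $\bar J$, and put
$$(B_i)_{k\mu}=m^{-1/2}\sqrt{J_{\gamma_i}(x_k)/\bar J(x_k)}\;\phi_\mu(\gamma_ix_k).$$
The expectation identity is immediate, and admissibility bounds the entries.

For a cell $E$, let
$$X_{iE}=\sum_{k}(J_{\gamma_i}/\bar J)(x_k)\,\mathbb I\{\gamma_ix_k\in E\}.$$
Its summands are independent, lie in $[0,L^2]$, and have mean equal to the area of $E$. Hence $\mathbb E\exp(X_{iE}/L^2)\le\exp(Cm/M)\le q^C$, and so $\mathbb E\max_{i,E}X_{iE}\le C\log q$.

Columns belonging to different cells have disjoint supports. Therefore $\ell^2\le C(M/m)\max_{i,E}X_{iE}$, which proves $\mathbb E\ell^2\le C$.

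Finally, each of the $nm$ rows is specified by a cell and a bounded number of bounded entries. This gives the net. ∎

Let $\tilde B$ be an independent copy of $B$, and define $\tilde\ell$ correspondingly. Define operators on tuples by
$$(\mathbf BX)_i=B_iX_i\tilde B_i^\top,\qquad(\mathbf TX)_i=\mathbf T_{\gamma_i}X_i .$$
Matrices $W$ act on the subject index. Lemma S2 and independence give, for every $n\times n$ matrix $W$ and all $X,Y\in(V\otimes V)^n$,
$$\langle\mathbf TX,W\mathbf TY\rangle=\mathbb E_{B,\tilde B}\langle\mathbf BX,W\mathbf BY\rangle. \tag{S.3}$$

Take $V=V_M$. We have $\|\mathbf B\|_{\rm op}\le\ell\tilde\ell$. For a projection $P$ of rank at most $K$,
$$\|\mathbf B^\top P\mathbf B\|_F^2=\sum_{i,j}P_{ij}^2\|B_i^\top B_j\|_F^2\|\tilde B_i^\top\tilde B_j\|_F^2\le C(\ell\tilde\ell)^4M^2,$$
$$\|P\mathbf B\|_F^2=\sum_iP_{ii}\|B_i\|_F^2\|\tilde B_i\|_F^2\le C(\ell\tilde\ell)^2M^2 .$$

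Set $t=C_1nM\log^2q$, with $C_1$ large. Apply (S.2) at every point of a $q^{-a}$-net of triples $(B,\tilde B,P)$. The projections add only $CnK\log q$ to its log-cardinality. With probability at least $1-1/q$, we obtain
$$|\langle W\mathbf BF,\mathbf BZ^j\rangle|\le C\ell\tilde\ell\,|W\mathbf BF|\sqrt{t/q}+q^{-1}\qquad(W=P\text{ or }I-P),$$
$$|\langle\mathbf BZ^1,P\mathbf BZ^2\rangle|\le C(\ell\tilde\ell)^2(M\sqrt t+t)/q+q^{-1},$$
$$|P\mathbf BZ^1|\le C\ell\tilde\ell\,(M+\sqrt t)/\sqrt q+q^{-1}.$$
Both sides of each inequality are $q^C$-Lipschitz in the triple. For large $a$, the terms $q^{-1}$ therefore extend these inequalities from the net to all triples.

This event does not depend on $\boldsymbol\gamma$. Fix any admissible $\boldsymbol\gamma$ and average over $(B,\tilde B)$. We use (S.3), the Cauchy–Schwarz inequality, and the relations
$$\mathbb E|W\mathbf BF|^2=|W\mathbf TF|^2,\qquad\mathbb E(\ell\tilde\ell)^2\le C .$$
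They give
$$|\langle W\mathbf TF,\mathbf TZ^j\rangle|\le C|W\mathbf TF|\sqrt{t/q}+q^{-1},\qquad |\langle\mathbf TZ^1,P\mathbf TZ^2\rangle|\le C(M\sqrt t+t)/q. \tag{S.4}$$
Squaring the third inequality before averaging, with $P=\mathbf 1\mathbf 1^\top/n$, gives
$$\Big\|\frac1n\sum_i\mathbf T_{\gamma_i}Z_i^1\Big\|\le C\Big(\frac M{\sqrt{nq}}+\sqrt{M/q_*}\Big). \tag{S.5}$$

For $W=I-P$, we also need the term $\langle\mathbf TZ^1,\mathbf TZ^2\rangle=\langle Z^1,Z^2\rangle$. It does not depend on $\boldsymbol\gamma$. By (S.2), it is at most $CM\sqrt{n\log q}/q+C\log q/q$ in absolute value, with probability $1-C/q$. It therefore obeys the second bound in (S.4).

Write $S^F=|W\mathbf TF|^2/n$. Both $t/(nq)$ and $M\sqrt t/(nq)$ are at most $C\rho_M^2$. Expanding $\widehat S_W$ thus yields
$$|\widehat S_W-S^F|\le C\big(\rho_M\sqrt{S^F}+\rho_M^2\big).$$
This implies $|(\widehat S_W)_+^{1/2}-\sqrt{S^F}|\le C\rho_M$. Finally,
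$$|\sqrt{S^F}-\sqrt{S_W}|\le\max_i\|F_i-\sqrt{f_i}\|\le CM^{-s/2}. \qquad ∎$$

### S1.2 Upper Bounds in Theorems 2 and 3

The statistic $\widehat S_W$ depends continuously on $\boldsymbol\gamma$ through finitely many bounded inner products. Infima may therefore be taken over a countable family of alignments, and approximate minimizers can be chosen measurably.

***Testing***: Apply Theorem 1 to all $n=2N$ subjects. Under the null hypothesis, some admissible alignment has $S_{W_0}=0$. Under the alternative, every alignment satisfies
$$S_{W_0}=\frac1{2n^2}\sum_{i,j}\big\|\mathbf T_{\gamma_i}\sqrt{f_i}-\mathbf T_{\gamma_j}\sqrt{f_j}\big\|^2\ge\frac{\varepsilon^2}4 .$$
Reject when $\inf_{\boldsymbol\gamma}(\widehat S_{W_0})_+^{1/2}>C\rho_M$, with the infimum over admissible alignments and $C$ as in Theorem 1. If $\varepsilon>4C\rho_M$, both errors are $O(1/q)$.

***Template estimation***: Take $n=N$ and $M\asymp\min\{(Nq_*)^{1/(s+2)},q_*^{1/(s+1)}\}$. Then $M^2/(Nq_*)$ and $M/q_*$ are at most $CM^{-s}$. So is their geometric mean $M^{3/2}/(q_*\sqrt N)$. Hence $\rho_M\le CM^{-s/2}$.

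Let $\hat{\boldsymbol\gamma}$ minimize $\widehat S_{W_0}$ over admissible alignments to within $\rho_M^2$. Put
$$\widehat Q=\frac1N\sum_i\mathbf T_{\hat\gamma_i}\widehat Q_i^{\,1},\qquad \bar Q=\frac1N\sum_i\mathbf T_{\hat\gamma_i}\sqrt{f_i}.$$
Theorem 1 gives $S_{W_0}(\hat{\boldsymbol\gamma})\le C\rho_M^2$. Some $\mathbf T_{\hat\gamma_i}\sqrt{f_i}$ therefore lies within $C\rho_M$ of $\bar Q$, and so $d(\bar Q,\sqrt f)\le C\rho_M$.

Lemma S1 and (S.5) give $\|\widehat Q-\bar Q\|\le CM^{-s/2}$. Since $M^{-s/2}\asymp r_{\rm est}(N,q_*)$, the bound follows.

***Fixed rank***: Warping preserves rank, so $f_1$ and $\Pi_Mf_1$ have rank at most $K$. Take $M\asymp q_*^{1/(s+1)}$ and write $\Pi_M(O_1/q)=\Pi_Mf_1+E$.

Truncate as in Lemma S1, and apply the first bound in (S.2) on a $1/4$-net of pairs of unit vectors. This gives $\|E\|_{\rm op}\le C\sqrt{M/q}$ with probability $1-C/q$.

The rank-$K$ truncated singular value decomposition $\hat f$ of $\Pi_M(O_1/q)$ satisfies
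$$\|\hat f-\Pi_Mf_1\|\le2\sqrt{2K}\,\|E\|_{\rm op}.$$
Clip $\hat f$ to $[1/L,L]$ and take its square root. The result is within $Cq_*^{-s/(2s+2)}$ of $\sqrt{f_1}$, and $d(\sqrt{f_1},\sqrt f)=0$. For testing, compute $d$ between the estimates from one subject of each cohort. ∎

### S1.3 Tools for the Lower Bounds

Place $M$ disjoint discs of radius $h\asymp M^{-1/2}$ on each sphere, with geodesic polar coordinates $(r,\alpha)$. Fix a smooth $\chi\ge0$ supported in $[1/4,1/2]$ with maximum one. Fix a smooth $\omega$ supported in $[1/8,3/4]$ that equals one on $[1/4,1/2]$.

The *twist* of a disc by the angle $\vartheta$ is
$$(r,\alpha)\mapsto(r,\alpha+\vartheta\,\omega(r/h)).$$
It preserves area and rigidly rotates the support of $\chi(r/h)$. If each disc is twisted by at most $\pi/k$, the resulting $\gamma$ belongs to $G$. The $j$th derivatives of $\gamma-\mathrm{id}$ are at most $C_jh^{1-j}/k$, so
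$$\|\gamma-\mathrm{id}\|_{C^\beta}\le Ch^{1-\beta}/k. \tag{S.6}$$

Separation must be proved against every warp, including those that change area. The next lemma shows that changing area does not help.

**Lemma S3.** *Let $g,g'$ be symmetric functions bounded by one, with zero marginals, and let $\delta\le1/4$. For a warp $\gamma$, put $w=\sqrt{J_\gamma}$ and $\Delta=1-\langle w,1\rangle^2$. Then $\|w-1\|^2\le2\Delta$, and*
$$\big\|\sqrt{1+\delta g}-\mathbf T_\gamma\sqrt{1+\delta g'}\big\|\ge\Big(\Delta+\frac{\delta^2}4\|g-\mathbf T_\gamma g'\|^2\Big)^{1/2}-\delta^2 .$$

*Proof.* The first claim follows from $\|w\|=1$ and $0\le\langle w,1\rangle\le1$.

Replacing the square roots by $1+\delta g/2$ and $1+\delta g'/2$ changes the norm by at most $\delta^2$. The square of the new norm is
$$2\Delta+\frac{\delta^2}4\|g-\mathbf T_\gamma g'\|^2-\delta\langle w\otimes w,g\rangle-\delta\langle w'\otimes w',g'\rangle,\qquad w'=T_\gamma^*1 .$$
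The components of $w$ and $w'$ orthogonal to constants both have squared norm $\Delta$. Since $g$ and $g'$ have zero marginals, each inner product is at most $\Delta$ in absolute value. ∎

### S1.4 The Terms That Depend on $N$

Take a fixed integer $k$ large enough that (S.6), with $\beta=1$, is at most $\eta$. Let $\varphi_a$ and $\varphi'_b$ equal $\chi(r/h)\cos k\alpha$ on disc $a$ of the first sphere and disc $b$ of the second, respectively.

For $\theta\in\{\pm1\}^{M\times M}$, define
$$g_\theta=\sum_{a,b}\theta_{ab}(\varphi_a\otimes\varphi_b'+\varphi_b'\otimes\varphi_a),\qquad f_\theta=1+\delta g_\theta,\qquad\delta=c_0M^{-s/2}.$$
For small $c_0$, every $f_\theta$ lies in $\mathcal F$. The norm $\|g_\theta\|\asymp1$ does not depend on $\theta$.

**Lemma S4.** *Let $M$ lie between two fixed positive powers of $q$. For fixed $\theta$ and uniformly random $\theta'$,*
$$\mathbb P\{d(\sqrt{f_\theta},\sqrt{f_{\theta'}})<c\delta\}\le e^{-cM^2}.$$

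*Proof.* Apply Lemma S2 to the span of the $\varphi_a$ and $\varphi_b'$, with $n=2$ and alignments $(\mathrm{id},\gamma)$. In the normalized basis, $g_\theta$ has a coefficient matrix $X_\theta$ with $\|X_\theta\|_F\le1$ and entries at most $C/M$.

For fixed $(B,\tilde B)$, Hoeffding's inequality gives
$$|\langle B_1X_\theta\tilde B_1^\top,B_2X_{\theta'}\tilde B_2^\top\rangle|\le C(\ell\tilde\ell)^2\sqrt t/M$$
except with probability $2e^{-t}$. Take $t=c_1M^2$, which is much larger than $M\log^2q$. The net argument of Section S1.1 and (S.3) then give
$$\sup_\gamma|\langle g_\theta,\mathbf T_\gamma g_{\theta'}\rangle|\le C\sqrt{c_1}+q^{-1},$$
except with probability $e^{-t/2}$.

For small $c_1$, this is at most $\|g_\theta\|^2/2$. Hence $\|g_\theta-\mathbf T_\gamma g_{\theta'}\|\ge\|g_\theta\|$ for every $\gamma$, and Lemma S3 applies. ∎

***Template estimation***: Take all warps to be the identity and $\theta$ uniform. The Kullback–Leibler divergence of each cohort from one with density $1$ is at most $Nq\delta^2$. This bounds the mutual information between $\theta$ and the data.

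By Lemma S4 and the triangle inequality, any $d$-ball of radius $c\delta/3$ has prior mass at most $e^{-cM^2}$. Fano's inequality (Duchi and Wainwright, 2013) bounds the probability of estimating within that radius by
$$\frac{Nq\delta^2+\log2}{cM^2}.$$
This is at most $1/2$ for $M=\lceil C_2(Nq)^{1/(s+2)}\rceil$ with $C_2$ large. Thus $\varepsilon_{\rm est}\ge c(Nq)^{-s/(2s+4)}$.

***Testing***: A twist by $\pi/k$ changes the sign of the function on that disc. For each subject, twist each disc independently with probability $1/2$. Subject $i$ then has the sign array $\theta_{ab}\sigma_{ia}\sigma'_{ib}$, where the $\sigma_{ia}$ and $\sigma'_{ib}$ are independent uniform signs. Let $\mathbb P_n$ be the law of $n$ such subjects who share one uniform $\theta$.

Consider the streamlines of one subject that join discs $a$ and $b$. They have one of two laws, $P_+$ or $P_-$. Put $\bar P=(P_++P_-)/2$, and write $dP_\pm=(1\pm y)\,d\bar P$. Then $\int y\,d\bar P=0$, and the Hellinger bound for Poisson processes gives
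$$\varrho:=\int y^2d\bar P\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le Cq\delta^2/M^2 .$$
By congruence, $\varrho$ is the same for all pairs of discs. The remaining streamlines have a law that does not depend on any sign.

Let $\bar{\mathbb P}_n$ use $\bar P$ independently for every subject and pair of discs, and set $\lambda=\operatorname{artanh}\varrho$. Introducing two independent copies of all the signs gives
$$1+\chi^2(\mathbb P_n\|\bar{\mathbb P}_n)=\mathbb E\prod_{a,b}\prod_{i}\big(1+\varrho\,\theta_{ab}\sigma_{ia}\sigma'_{ib}\big)=\mathbb E\prod_{a,b}\frac{\cosh(\lambda R_{ab})}{\cosh^n\lambda},$$
where $R_{ab}=\sum_i\sigma_{ia}\sigma'_{ib}$. Here we used that the product of two independent uniform signs is again uniform.

Take $M=\lceil C_2(q\sqrt N)^{2/(2s+3)}\rceil$. For $n\le2N$, we then have $\lambda^2nM\le\epsilon_0$, where $\epsilon_0$ can be made as small as we wish by increasing $C_2$. Since $x^2/2-x^4/12\le\log\cosh x\le x^2/2$,
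$$1+\chi^2\le e^{\epsilon_0^2}\,\mathbb E\exp\Big(\frac{\lambda^2}2\sum_b\sigma_{\cdot b}'^{\top}A\,\sigma'_{\cdot b}\Big),$$
where $A_{ij}=\sum_a\sigma_{ia}\sigma_{ja}$ for $i\ne j$ and $A_{ii}=0$.

For a vector $\sigma$ of uniform signs and a matrix $A$ with zero diagonal,
$$\mathbb Ee^{x\sigma^\top A\sigma}\le e^{Cx^2\|A\|_F^2}\qquad\text{whenever }|x|\,\|A\|_{\rm op}\le c$$
(Rudelson and Vershynin, 2013). This applies because $\lambda^2\|A\|_{\rm op}\le\lambda^2nM\le\epsilon_0$.

For $n=1$ the matrix $A$ is zero. For $n\ge2$, apply this bound to each $b$, and then apply Jensen's inequality over the pairs $i\neq j$:
$$1+\chi^2\le e^{\epsilon_0^2}\,\mathbb E\exp\big(C\lambda^4M\|A\|_F^2\big)\le e^{\epsilon_0^2}\,\mathbb E\exp\big(C\lambda^4Mn^2A_{12}^2\big)\le e^{\epsilon_0^2}(1-2C\epsilon_0^2)^{-1/2}.$$
The last step uses that $A_{12}$ is a sum of $M$ independent signs.

Both $\mathbb P_{2N}$ and $\mathbb P_N\otimes\mathbb P_N$ are therefore within $C\epsilon_0$ of $\bar{\mathbb P}_{2N}$ in total variation. The first is a mixture of null hypotheses. Under the second, Lemma S4 shows that the two templates are $c\delta$-separated with probability tending to one. For small $\epsilon_0$, this gives $\varepsilon_{\rm test}\ge c(q\sqrt N)^{-s/(2s+3)}$. ∎

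### S1.5 The Floor

We prove Theorem 3(b). The case $\beta=1$ supplies the remaining lower bounds in Theorems 2 and 3(a).

Use only the $M$ discs on the first sphere. Take $k=\lceil k_0h^{1-\beta}\rceil$, with $k_0$ large enough that (S.6) is at most $\eta$. Fix an integer $\nu\geq1$, to be chosen below, and put
$$\psi_\vartheta(x)=\tfrac12\big[\cos\nu x+\cos((\nu+1)x+\vartheta)\big].$$
For $z\in[-\pi,\pi]^M$, let $\xi_\vartheta^z$ equal $\chi(r/h)\,\psi_\vartheta(k\alpha+z_a)$ on disc $a$. Define
$$f_\vartheta^z=1+\delta\,\xi_\vartheta^z\otimes\xi_\vartheta^z,\qquad\delta=c_0h^{s\beta}.$$
The $j$th derivatives of $\xi_\vartheta^z$ are at most $Ch^{-j\beta}$, and $\int\xi_\vartheta^z=0$. For small $c_0$, each $f_\vartheta^z$ is therefore a member of $\mathcal F$ of rank two. It is obtained from $f_\vartheta^0$ by twisting disc $a$ by the angle $z_a/k$.

Choose $M\asymp q^{1/(s\beta+1)}$ so that $q\delta^2\le M/8$. Then $\delta\asymp q^{-s/(2s+2/\beta)}$. We compare the templates with $\vartheta=0$ and $\vartheta=\vartheta_1:=\pi/(2\nu)$.

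***Separation***: Write $\xi=\xi_0^0$ and $\xi'=\xi_{\vartheta_1}^0$. They have equal $L^2$ norms.

We have $\max|\psi_0|=1$. In contrast, $|\psi_{\vartheta_1}(x)|=1$ would force $\nu x\in\pi\mathbb Z$ and $x+\vartheta_1\in\pi\mathbb Z$, which is impossible. Hence, for some $c>0$, we have $\|\xi'\|_\infty\le1-2c$, while $|\xi|\ge1-c$ on a set of area at least $c$.

For any warp $\gamma$, in the notation of Lemma S3,
$$\|\xi\pm T_\gamma\xi'\|\ge\|\xi\pm\xi'\circ\gamma\|-\|w-1\|\ge c^{3/2}-\sqrt{2\Delta}.$$
Moreover,
$$\|\xi\otimes\xi-\mathbf T_\gamma(\xi'\otimes\xi')\|^2=\tfrac12\|\xi-T_\gamma\xi'\|^2\|\xi+T_\gamma\xi'\|^2 .$$
Thus either $\Delta$ or this last quantity is bounded below by a constant. Lemma S3 gives
$$d\Big(\sqrt{f_0^0},\sqrt{f_{\vartheta_1}^0}\Big)\ge c\delta .$$

***Indistinguishability***: Draw $z$ uniformly and independently for each subject. Let $\mathcal L_\vartheta$ be the resulting likelihood ratio of one subject, relative to a Poisson process of constant intensity $q$. Under that reference law, the likelihood ratios of two fixed densities $f,f'$ have inner product $\exp(q\langle f-1,f'-1\rangle)$.

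Integration in $\alpha$ gives
$$\langle\xi_\vartheta^z,\xi_{\vartheta'}^{z'}\rangle=v\sum_aY_a,\qquad Y_a=\psi_{\vartheta-\vartheta'}(z_a-z_a'),\qquad 0<v\le1/M .$$
The $Y_a$ are independent, centered and bounded by one.

Their first $2\nu$ moments do not depend on $\vartheta-\vartheta'$. To see this, expand a power of $\psi$ into exponentials. The phase can enter the mean only through a nonzero integer solution of $j_1\nu+j_2(\nu+1)=0$, and every such solution has $|j_1|+|j_2|\ge2\nu+1$.

Let $\Phi_{\vartheta-\vartheta'}$ be the moment generating function of $Y_a$. Then
$$\Phi_\vartheta(x)\le e^{x^2/2},\qquad|\Phi_\vartheta(x)-\Phi_0(x)|\le2|x|^{2\nu+1}e^{|x|}.$$
Put $x_0=v\sqrt{2q\delta^2}\le1/(2\sqrt M)$, and let $\zeta$ be standard normal. Linearizing the square in the exponent gives
$$\mathbb E[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=\mathbb E\exp\Big(q\delta^2v^2\big(\textstyle\sum_aY_a\big)^2\Big)=\mathbb E\,\Phi_{\vartheta-\vartheta'}(x_0\zeta)^M .$$
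Consequently,
$$\mathbb E(\mathcal L_0-\mathcal L_{\vartheta_1})^2\le4M\,\mathbb E\big[|x_0\zeta|^{2\nu+1}e^{|\zeta|+\zeta^2/8}\big]\le C_\nu M^{1/2-\nu}.$$

The laws of two entire cohorts with these templates are therefore within $C_\nu q^\kappa M^{1/4-\nu/2}$ in total variation. Since $M$ is a fixed positive power of $q$, we may choose $\nu$, depending only on $s,\beta,\kappa$, so that this tends to zero.

The two-point argument gives $\varepsilon_{\rm est}\ge c\delta$. For testing, give the first cohort the template $f_0^0$ and the second cohort either template. This gives $\varepsilon_{\rm test}\ge c\delta$.

In each construction of Sections S1.4 and S1.5, the warps are independent, satisfy the stated norm bound, and have the same distribution under all hypotheses. This proves the last assertion of Theorem 2 and completes the proofs of Theorems 2 and 3. ∎
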